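# Many worlds at the price of two: the cut norm and the estimation of quadratic causal bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an experiment with $K$ arms, a quadratic function of the potential outcomes is identified only up to an interval, whose endpoints solve multi-marginal optimal transport (MOT) problems. We study how the error of estimating this interval depends on the matrix $A$ of the quadratic form. For bounded $d$-dimensional outcomes and $m$ units per arm, we bound the plug-in error, up to logarithms of $m$, by
$$\|A-\operatorname{diag}A\|_\square\; m^{-\min(1/2,\,2/d)}+\Big(\sum_k a_{kk}^2\Big)^{1/2}m^{-1/2},$$
where $\|\cdot\|_\square$ is the cut norm. The constant does not depend on $K$, and the gain over the existing bound can be of order $\sqrt K$. If different arms may occupy different $d$-dimensional subspaces of $\mathbb R^{dK}$, this is the minimax rate for every $A$, up to logarithms of the total sample size. If all arms share one copy of $\mathbb R^d$, we prove the same for sign-balanced matrices, which include all squared contrasts. We also show that no sign-invariant norm improves on the cut norm there by more than logarithms. The independence of $K$ fails at degree three: for bounded trilinear objectives of scalar outcomes, the worst-case rate is $\min(1,\sqrt{K/m})$ up to a factor $\log K$.

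## 1 Introduction

A randomized experiment with $K$ arms reveals the law $\mu_k$ of each potential outcome $Y_k$. It does not reveal how $Y_1,\dots,Y_K$ vary together within a unit. Gao, Ge and Qian (2024) use MOT to describe the range of values that the marginals allow for a cross-world estimand. Their applications are quadratic: interaction effects, contrasts, variance components and heritability.

They prove a minimax result for one such problem, the lower limit of $\mathbb E|K^{-1}\sum_kY_k|^2$ in dimension $d\le4$, and they ask for the minimax rates of arbitrary quadratic objectives. For fixed $K$, the worst-case exponent of the sample size is the one known for two marginals. The main unknown is how the error grows with the number of arms and with the way the objective links them.

### 1.1 Motivating example

Consider a factorial experiment with $K=2^p$ arms, $m$ units per arm and outcomes in $[-1,1]$. Each set $E$ of factors has a contrast $\chi_E\in\{\pm1\}^K$ and a unit-level effect $\tau_E=K^{-1}\sum_k\chi_E(k)Y_k$. The variation attributable to a family $\mathcal F$ of effects is
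$$\sum_{E\in\mathcal F}\mathbb E\,\tau_E^2=\mathbb E\,Y^\top AY,\qquad A=K^{-2}\sum_{E\in\mathcal F}\chi_E\chi_E^\top .$$

If $\mathcal F$ is a random half of the effects, the off-diagonal entries of $A$ have size about $K^{-3/2}$. The guarantee of Gao et al. is then of order $\min(1,\sqrt{K/m})$, so it needs $m\gg K$. Theorem 3.1 gives error $C/\sqrt m$ for every family $\mathcal F$, with an absolute constant $C$.

### 1.2 Our approach

The standard analysis bounds the Lipschitz constant of each dual potential, and so adds up the absolute entries of $A$. We keep the cancellations between entries. Given any coupling of the true marginals, we move each arm to its empirical marginal using its own independent randomness. Cross moments then see only the conditional mean of each move. These conditional means can be made small in $L^2$, and Grothendieck's inequality bounds their combined effect by the cut norm.

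### 1.3 Contributions

Outcomes are bounded throughout, and $n=Km$ is the total sample size.

1. We bound the plug-in error for every quadratic objective by its cut norm times the two-marginal rate, up to logarithms of $m$, plus a parametric diagonal term (Theorem 3.1). For nondegenerate marginals, the first term is a vanishing fraction of the length of the identified interval, uniformly in $K$ (Corollary 3.2).
2. We prove lower bounds that match up to logarithms of $n$ (Theorem 3.3). They hold for every matrix when arms may occupy different subspaces of $\mathbb R^{dK}$, and for sign-balanced matrices when the arms share $\mathbb R^d$.
3. For scalar outcomes, we give confidence sets valid for all quadratic objectives at once. For every matrix, we also find the minimax rate, without logarithms, of estimating the intervals of all subsets of arms (Theorem 3.4).
4. We show that trilinear objectives of scalar outcomes can cost an extra factor $\sqrt K$, up to $\log K$, for every estimator (Theorem 3.5).

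**Notations.** We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$.

### 1.4 Related works

#### 1.4.1 Partial identification

The closest result is Proposition 3.1 of Gao et al. (2024). Its nonparametric term has the coefficient $K\max_k\sum_l|a_{kl}|$, which is never smaller than the cut norm. That term is also truncated there at $\sum_k|a_{kk}|$, a step whose justification needs the objective to be nonnegative. Their lower bound concerns the single matrix $\mathbf 1\mathbf 1^\top/K^2$. Transport bounds with high-dimensional outcomes are studied by Wang, Zhang and Gao (2026).

#### 1.4.2 MOT

**Minimax estimation.** Two-marginal rates are due to Chizat et al. (2020), Niles-Weed and Rigollet (2022), and Manole and Niles-Weed (2024); see also Kato and Wang (2026). Li and Chen (2025) treat entropic MOT, with constants depending on $K$. We know of no earlier characterization of the risk in terms of the objective matrix.

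**Tools.** Grothendieck's inequality (see Pisier, 2012) was applied to the cut norm by Alon and Naor (2006), and to statistical estimation by Guédon and Vershynin (2016). Moving the arms independently is the "shadow" construction of Eckstein and Nutz (2022). We combine it with the barycentric weak transport cost of Gozlan et al. (2017), whose optimizers were described by Gozlan and Juillet (2020) and whose empirical version was studied by Kim et al. (2024).

Our lower bounds use moment matching, as in Lepski et al. (1999), Cai and Low (2011), and Jiao et al. (2018). The logarithmic penalty in Lemma B.3 is modeled on the charging argument for expander decompositions (Kannan et al., 2004). The trilinear example uses the Hadamard addressing idea of Bernstein and Vazirani (1997).

**Organization.** Section 2 sets up the problem. Section 3 states the results, and Section 4 lists what remains open. The appendices contain the complete proofs.

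## 2 MOT formulation for quadratic objectives

Let $K\ge2$ and $D\ge d\ge1$. Let $\mathcal P_{d,D}$ be the set of tuples $\mu=(\mu_1,\dots,\mu_K)$ in which each $\mu_k$ is a probability measure on the unit ball of some $d$-dimensional subspace of $\mathbb R^D$. The model of Gao et al. is $\mathcal P_{d,d}$. Taking $D>d$ lets different treatments act on different directions of a larger outcome space.

For a symmetric matrix $A=(a_{kl})$, the identified set is
$$I(\mu;A)=\Big\{\mathbb E\sum_{k,l}a_{kl}\langle Y_k,Y_l\rangle:\ Y_k\sim\mu_k\text{ for all }k\Big\}.$$
In the notation of Gao et al., this is the interval $[\mathrm{QMW}(\mu;A),-\mathrm{QMW}(\mu;-A)]$.

We observe $m$ draws from each $\mu_k$, all independent, and write $\hat\mu$ for the empirical marginals. The loss $d_H$ between two intervals is the larger of the two endpoint errors. The minimax risk is
$$R_{d,D}(A,m)=\inf_{\hat I}\ \sup_{\mu\in\mathcal P_{d,D}}\mathbb E\,d_H\big(\hat I,I(\mu;A)\big).$$

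Let $\mathbf a=(a_{kk})_k$, and let $B$ be $A$ with its diagonal set to zero. The diagonal only translates the interval:
$$I(\mu;A)=I(\mu;B)+\sum_ka_{kk}\int|y|^2\,d\mu_k.\tag{1}$$
We use the cut norm in the form
$$\|B\|_\square=\max_{x,y\in[-1,1]^K}x^\top By.$$
In Section 1.1, $KA$ is an orthogonal projection with constant diagonal. Hence $\|B\|_\square\le1$ and $|\mathbf a|\le1$ there.

Call $A$ *sign-balanced* if, for some $s\in\{\pm1\}^K$, the numbers $s_ka_{kl}s_l$ with $k\ne l$ are all nonnegative or all nonpositive. Squared contrasts, the heritability objective of Gao et al., and nonnegative combinations of squared pairwise differences are all sign-balanced.

Finally, set $\alpha=\min(1/2,2/d)$ and
$$r_d(m)=\begin{cases}m^{-1/2},&d=1,\\ m^{-1/2}\log(em),&d=2,3,\\ m^{-1/2}\log^2(em),&d=4,\\ m^{-2/d},&d\ge5.\end{cases}$$

## 3 Characterization of the estimation error

### 3.1 Upper bound

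**Theorem 3.1.** *For all $K,m,d,D$, every symmetric $A$ and every $\mu\in\mathcal P_{d,D}$,*
$$\mathbb E\,d_H\big(I(\hat\mu;A),I(\mu;A)\big)\lesssim\|B\|_\square\,r_d(m)+|\mathbf a|\,m^{-1/2}.$$

*Proof sketch.* Couple $Y_k\sim\mu_k$ with $Y_k'\sim\hat\mu_k$ so as to minimize $\|Y_k-\mathbb E[Y_k'\mid Y_k]\|_{L^2}$. This minimum is of order at most $r_d(m)$, roughly the square of the worst-case $2$-Wasserstein error. If the $Y_k'$ are conditionally independent, their cross moments equal those of their conditional means. Grothendieck's inequality then applies in $L^2$. See Appendix B.1. ∎

The cut norm also measures the length $|I(\mu;A)|$ of the identified set. The theorem therefore gives a bound on relative error.

**Corollary 3.2.** *Suppose $D=d$ and every $\mu_k$ has covariance at least $\sigma^2I_d$, with $\sigma>0$. For every symmetric $A$,*
$$\mathbb E\,d_H\big(I(\hat\mu;A),I(\mu;A)\big)\lesssim\sigma^{-4}\,r_d(m)\,|I(\mu;A)|+|\mathbf a|\,m^{-1/2}.$$

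### 3.2 Lower bound

**Theorem 3.3.** *Let $K\ge2$, $m\ge1$ and $n=Km$.*

*(i) If $D\ge dK$, then for every symmetric $A$,*
$$R_{d,D}(A,m)\gtrsim\frac{\|B\|_\square\,m^{-\alpha}}{\log^3n}+|\mathbf a|\,m^{-1/2}.$$

*(ii) If $A$ is sign-balanced, the same bound holds for $D=d$, with $\log n$ in place of $\log^3n$.*

*(iii) Let $\Psi$ be a norm on symmetric zero-diagonal matrices that is invariant under the sign changes $b_{kl}\mapsto s_kb_{kl}s_l$. If $R_{d,d}(B,m)\le\Psi(B)$ for all such $B$, then $\Psi(B)\gtrsim\|B\|_\square\,m^{-\alpha}/\log^3n$ for all such $B$.*

*Proof sketch.* Suppose the signed Laplacian of a matrix dominates the Laplacian of a graph with nonnegative weights. One endpoint then measures how far apart the marginals are, and moment matching shows that this is hard to estimate. A general matrix need not have this property. The key step is that every matrix acquires it, up to an overall sign, after entrywise multiplication by a suitable correlation matrix. The graph retains a $1/\log K$ fraction of the cut norm. The multiplication is realized by placing the arms in different subspaces. See Appendix B.2. ∎

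For $A=\mathbf 1\mathbf 1^\top/K^2$ and $d\le4$, Gao et al. estimate the lower endpoint at rate $n^{-1/2}$, up to a logarithm. By part (ii), the whole interval can be estimated only at rate $(n/K)^{-1/2}$, up to logarithms.

### 3.3 Simultaneous estimation with scalar outcomes

For $S\subseteq[K]$, let $A_S$ be $A$ with all entries outside $S\times S$ set to zero.

**Theorem 3.4.** *Let $D=d=1$.*

*(i) For every $\mu$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all symmetric $A$ simultaneously satisfy*
$$d_H\big(I(\hat\mu;A),I(\mu;A)\big)\le\big(4\|B\|_\square+\|\mathbf a\|_1\big)\sqrt{128\log(3K/\delta)/m}.$$

*(ii) For every symmetric $A$,*
$$\inf_{(\hat I_S)}\ \sup_\mu\ \mathbb E\max_{S\subseteq[K]}d_H\big(\hat I_S,I(\mu;A_S)\big)\asymp\frac{\|B\|_\square+\|\mathbf a\|_1}{\sqrt m},$$
*and the plug-in estimator attains this rate.*

### 3.4 Beyond quadratic objectives

A bilinear form in two disjoint groups of scalar outcomes, bounded by one on the cube, has cut norm $O(1)$. Its identified set is therefore estimable at rate $m^{-1/2}$, whatever $K$ is. The analogous statement for three groups is false.

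**Theorem 3.5.** *Let outcomes lie in $[-1,1]$. Consider objectives $\ell$ that are trilinear in three disjoint groups of arms and satisfy $|\ell|\le1$ on $[-1,1]^K$.*

*(i) For every such $\ell$, the plug-in estimator of the identified set of $\mathbb E\,\ell(Y)$ has risk at most $C\min(1,\sqrt{K/m})$.*

*(ii) For every $K\ge8$ there is such an $\ell$ whose minimax risk is at least $c\min(1,\sqrt{K/m})/\log K$ for all $m$.*

*Here $c,C>0$ are absolute constants.*

## 4 Discussion

The results leave three questions.

- **A common outcome space.** When $D=d$ and $A$ is not sign-balanced, we have not proved a matching lower bound for the single interval $I(\mu;A)$. In that setting our optimality statements are Theorem 3.3(iii) and Theorem 3.4(ii).
- **One endpoint.** Our loss involves both endpoints, and one of them may be much easier than the other. We do not characterize their separate risks. Nor do we settle the logarithmic factors in Theorems 3.1 and 3.3.
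- **Computation.** The results are statistical. With Rademacher marginals, computing an endpoint already contains MAX-CUT. The radius in Theorem 3.4(i), however, can be approximated within a constant factor by semidefinite programming (Alon and Naor, 2006).

## A Technical lemmas

### A.1 The cut norm

We use two standard forms of Grothendieck's theorem, whose real constant is less than $2$ (Pisier, 2012).

- **(G1)** For every matrix $B$ there are probability vectors $p,q$ with $|x^\top By|\le2\|B\|_\square(\sum p_kx_k^2)^{1/2}(\sum q_ky_k^2)^{1/2}$ for all $x,y$.
- **(G2)** Every correlation matrix lies in $2\operatorname{conv}\{xy^\top:x,y\in\{\pm1\}^K\}$.

**Lemma A.1.** *Let $B$ be symmetric with zero diagonal. There are $\lambda_k\ge0$ with $\sum_k\lambda_k=2\|B\|_\square$ such that, for vectors in any real Hilbert space,*
$$\Big|\sum_{k,l}b_{kl}\langle u_k,v_l\rangle\Big|\le\Big(\sum_k\lambda_k\|u_k\|^2\Big)^{1/2}\Big(\sum_k\lambda_k\|v_k\|^2\Big)^{1/2}.\tag{2}$$
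*Moreover,*
$$\max_{s\in\{\pm1\}^K}s^\top Bs-\min_{s\in\{\pm1\}^K}s^\top Bs\ge\|B\|_\square.\tag{3}$$

*Proof.* Take $\lambda=\|B\|_\square(p+q)$. By (G1), $|x^\top Bx|\le\sum\lambda_kx_k^2$. Summing over coordinates, polarizing and rescaling gives (2).

For (3), write $x^\top By=u^\top Bu-v^\top Bv$ with $u=(x+y)/2$ and $v=(x-y)/2$. The form $u^\top Bu$ is affine in each coordinate, so its extrema on the cube occur at vertices. ∎

### A.2 Matching conditional means

For laws $\mu,\nu$ on the unit ball $\mathbb B\subset\mathbb R^d$, define
$$w(\mu,\nu)=\inf\big\{\|Y-\mathbb E[Y'\mid Y]\|_{L^2}:\ Y\sim\mu,\ Y'\sim\nu\big\}.$$
The next lemma follows from the structure found by Gozlan and Juillet (2020). We include a proof.

**Lemma A.2.** *The infimum is attained, and*
$$w(\mu,\nu)\le2\sup\Big\{\int\psi\,d(\mu-\nu):\ \psi\in C^1(\mathbb R^d)\text{ convex},\ \int|\nabla\psi|^2d\mu\le1\Big\}.$$

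*Proof.* The maps $T(y)=\mathbb E[Y'\mid Y=y]$ form a convex subset of $L^2(\mu;\mathbb R^d)$. It is closed because the set of couplings is weakly compact. Let $T$ be the projection of the identity onto it, let $(Y,Y')$ be a corresponding coupling, and put $h=Y-T(Y)$. Then $\mathbb E|h|^2=w^2$.

The projection inequality says that this coupling maximizes $\mathbb E\langle h,Y'\rangle$. Any coupling of the law of $h$ with $\nu$ can be glued to $Y$, so $(h,Y')$ is an optimal quadratic coupling of its marginals. By the Knott–Smith criterion (Villani, 2003, Theorem 2.12), there is a closed proper convex function $\chi$ with $Y'\in\partial\chi(h)$ almost surely. Subdifferentials are closed and convex, so also $T(Y)\in\partial\chi(h)$.

Let $\psi=(\chi+|\cdot|^2/2)^*$, which is convex and $C^1$. Since $Y=T(Y)+h$, we have $\nabla\psi(Y)=h$ and
$$\psi(Y)=\langle h,Y\rangle-\chi(h)-|h|^2/2,\qquad\psi(Y')\le\chi^*(Y')=\langle h,Y'\rangle-\chi(h).$$
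Subtracting and taking expectations gives $\int\psi\,d(\mu-\nu)\ge w^2/2$. If $w>0$, the function $\psi/w$ proves the claim. ∎

**Lemma A.3.** *Let $\hat\mu$ be the empirical law of $m$ draws from a law $\mu$ on $\mathbb B$.*

*(i) For $d=1$ there is a random variable $\bar w$ with $\mathbb E\exp(m\bar w^2/128)\le3$ that bounds each of $w(\mu,\hat\mu)$, $w(\hat\mu,\mu)$ and $|\int y^2d(\mu-\hat\mu)|$.*

*(ii) For every $d$, $\ \mathbb E\,w(\mu,\hat\mu)^2\lesssim r_d(m)^2$.*

*Proof of (i).* Let $F,G$ be the distribution functions of two laws $\mu,\nu$ on $[-1,1]$, and define $H\ge0$ by
$$H^2=(\sqrt F-\sqrt G)^2+(\sqrt{1-F}-\sqrt{1-G})^2.$$
For $\psi$ as in Lemma A.2, $\int\psi\,d(\mu-\nu)=\int_{-1}^1\psi'(G-F)\,dx$. Monotonicity of $\psi'$ gives $(\psi')^2(1-F)\le1$ where $\psi'>0$, and $(\psi')^2F\le1$ where $\psi'<0$. Since $(u-v)/\sqrt u\le2(\sqrt u-\sqrt v)$ for $u>v\ge0$, the integrand is at most $2H$.

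Thus $\bar w=4\int_{-1}^1H\,dx$ bounds $w(\mu,\nu)$. By symmetry it bounds $w(\nu,\mu)$. It also bounds the difference of second moments, because $|F-G|\le2H$.

Now take $\nu=\hat\mu$. The quantity $H(x)^2$ is at most the Kullback–Leibler divergence between the two Bernoulli laws, so Chernoff's bound gives $\mathbb P(H(x)>t)\le2e^{-mt^2}$. Hence $\mathbb Ee^{mH(x)^2/2}\le3$. Jensen's inequality in $x$ finishes the proof.

*Proof of (ii).* The case $d=1$ follows from (i). For $d\ge2$, let $\mathcal G$ be the class of functions $\mathbb B\to[0,1]$ that are differences of two convex $1$-Lipschitz functions. Put
$$\mathcal G_p=\{g\in\mathcal G:\mu(g>0)\le p\},\qquad Z(p)=\sup_{g\in\mathcal G_p}\int g\,d(\mu-\hat\mu).$$
Note that $0\le Z(p)\le p$.

*Step 1: slicing by slope.* For $\psi$ as in Lemma A.2, let $\psi_t(y)=\min_{x\in\mathbb B}\{\psi(x)+t|x-y|\}$ on $\mathbb B$. This function is convex and $t$-Lipschitz. It equals $\psi$ wherever $|\nabla\psi|\le t$, and $0\le\psi_{2t}-\psi_t\le2t$. By Chebyshev's inequality,
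$$2^{-j-1}(\psi_{2^{j+1}}-\psi_{2^j})\in\mathcal G_{4^{-j}}\qquad(j\ge0).$$
Also $(\psi_1-\min\psi_1)/2\in\mathcal G_1$. Telescoping and applying Lemma A.2 gives
$$w(\mu,\hat\mu)\le8\sum_{j\ge0}2^jZ(4^{-j}).\tag{4}$$

*Step 2: chaining.* Uniformly bounded convex $1$-Lipschitz functions on $\mathbb B$ have sup-norm entropy $O_d(v^{-d/2})$ at scale $v$ (Bronshtein, 1976). So $\mathcal G_p$ has a $2^{-i}$-net, contained in $\mathcal G_p$, of log-cardinality $\lesssim2^{id/2}$. Let $g_i$ be the net point assigned to $g$, with $g_0=0$.

Suppose $pm\ge1$, and choose $J$ with $2^J\le(pm)^{2/d}<2^{J+1}$. Each increment $g_i-g_{i-1}$ is bounded by $3\cdot2^{-i}$ and vanishes off a set of $\mu$-measure at most $2p$. For $1\le i\le J$, Bernstein's inequality and a union bound give
$$\Big\|\max_g\Big|\int(g_i-g_{i-1})\,d(\mu-\hat\mu)\Big|\Big\|_{L^2}\lesssim2^{-i}\Big(\sqrt{\frac{p2^{id/2}}m}+\frac{2^{id/2}}m\Big)\lesssim\sqrt{\frac pm}\,2^{i(d/4-1)}.$$
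The remainder satisfies
$$\int(g-g_J)\,d(\mu-\hat\mu)\le2^{-J}\big(p+\hat\mu(g_J>0)\big),$$
and the same inequalities give $\|\max_g\hat\mu(g_J>0)\|_{L^2}\lesssim p$. Therefore
$$\|Z(p)\|_{L^2}\lesssim\begin{cases}\sqrt{p/m},&d<4,\\ \sqrt{p/m}\,\log(em),&d=4,\\ p\,(pm)^{-2/d},&d>4.\end{cases}$$

*Step 3: summation.* Apply Minkowski's inequality to (4). The terms with $4^j>m$ total $O(m^{-1/2})$, since $Z(p)\le p$. There are $O(\log(em))$ other terms, which settles $d\le4$. For $d>4$ their sum is $\lesssim m^{-2/d}\sum_j2^{-j(1-4/d)}\lesssim m^{-2/d}$. ∎

### A.3 Two priors

Suppose a functional takes values in an interval of length $\Delta$ on the supports of two priors, and its two prior means differ by $g$. If the two laws of the data are within total variation $\tau$, then every estimator has worst-case risk at least
$$(g-\Delta\tau)/2.\tag{5}$$
Indeed, after clipping the estimator to that interval, its two means differ by at most $\Delta\tau$.

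**Lemma A.4.** *Let $L\ge1$ be an integer and $0<b\le1/(4L)$. There are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$, with equal moments up to order $2L+1$, such that*
$$\mathbb E_{\pi_1}|u|\ge b/2,\qquad\mathbb E_{\pi_0}|u|\le7Lb^2.$$
*Moreover, let $\zeta_1,\dots,\zeta_t\in[-1,1]$ be independent under a law $Q$, with mean zero and variance $v$. Put $dP_u=\prod_i(1+u\zeta_i)\,dQ$. Then*
$$\mathrm{TV}\Big(\int P_u\,d\pi_0,\int P_u\,d\pi_1\Big)^2\le\sum_{j\ge2L+2}\binom tjv^j.\tag{6}$$

*Proof.* Let $\mathsf T$ be the Chebyshev polynomial of degree $2L$. Its roots are $\pm x_j$, where
$$x_j=\sin\frac{(2j-1)\pi}{4L}\ge\frac{2j-1}{2L}\ge2b,\qquad|\mathsf T'(x_j)|\ge2L\qquad(1\le j\le L).$$
Set $\omega(x)=x(x^2-b^2)\mathsf T(x)$ and
$$\varsigma=b^2\,\mathsf T(0)\sum_{z:\,\omega(z)=0}\frac{\delta_z}{\omega'(z)}.$$
This symmetric signed measure is a multiple of a divided difference on $2L+3$ points. It therefore annihilates polynomials of degree at most $2L+1$.

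Its mass at $0$ is $-1$, and its mass at each of $\pm b$ is $\mathsf T(0)/(2\mathsf T(b))\ge1/2$. Its absolute mass at each of $\pm x_j$ is at most $2b^2/(3Lx_j^3)$. Together, the points $\pm x_j$ carry absolute mass at most $12L^2b^2\le1$ and absolute first moment at most $7Lb^2$. Hence the positive and negative parts of $\varsigma$ have a common mass in $[1,2]$. Normalizing them gives $\pi_1$ and $\pi_0$, respectively.

For (6), expand the difference of the two mixture densities in the orthogonal products $\prod_{i\in S}\zeta_i$. The coefficients vanish for $|S|\le2L+1$ and are otherwise at most $2$ in absolute value. Total variation is at most half the $L^2(Q)$ norm of this difference. ∎

We will use (6) together with $\sum_{j\ge2L+2}1/j!\le4^{-L}$.

## B Omitted proofs from Section 3

### B.1 Upper bound

**Lemma B.1.** *Let $B$ be symmetric with zero diagonal, and let $\lambda$ satisfy (2). For any tuples $\mu,\nu$ of laws on the unit ball, every point of $I(\mu;B)$ is within*
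$$2\Big(\sum_k\lambda_k\Big)^{1/2}\Big(\sum_k\lambda_k\,w(\mu_k,\nu_k)^2\Big)^{1/2}$$
*of a point of $I(\nu;B)$.*

*Proof.* Let $Y$ be any coupling of $\mu$. Given $Y$, draw $Y_1',\dots,Y_K'$ independently, with $Y_k'$ generated from $Y_k$ by a kernel attaining $w(\mu_k,\nu_k)$. Then $Y'$ is a coupling of $\nu$.

Put $T_k=\mathbb E[Y_k'\mid Y_k]$. For $k\ne l$, conditional independence gives $\mathbb E\langle Y_k',Y_l'\rangle=\mathbb E\langle T_k,T_l\rangle$. Since $B$ is symmetric with zero diagonal, the objective values of $Y$ and $Y'$ differ by
$$\sum_{k,l}b_{kl}\,\mathbb E\langle Y_k-T_k,\ Y_l+T_l\rangle.$$
Apply (2) in $L^2$, using $|Y_l+T_l|\le2$. ∎

**Proof of Theorem 3.1.** The empirical version of the translation in (1) is unbiased and has standard deviation at most $|\mathbf a|m^{-1/2}$. It remains to treat $U(\mu)=\max I(\mu;B)$, since the other endpoint follows on replacing $B$ by $-B$.

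Each $\hat\mu_k$ lies in the same $d$-dimensional subspace as $\mu_k$. Lemmas A.1, A.3 and B.1, with Jensen's inequality, give
$$\mathbb E\big(U(\mu)-U(\hat\mu)\big)_+\le4\|B\|_\square\max_k\big(\mathbb E\,w(\mu_k,\hat\mu_k)^2\big)^{1/2}\lesssim\|B\|_\square\,r_d(m).$$
Averaging an optimal coupling of $\hat\mu$ over the data produces a coupling of $\mu$. Hence $\mathbb EU(\hat\mu)\le U(\mu)$, which implies $\mathbb E|U(\hat\mu)-U(\mu)|\le2\,\mathbb E(U(\mu)-U(\hat\mu))_+$. ∎

**Proof of Corollary 3.2.** It suffices to prove
$$|I(\mu;A)|\ge\sigma^4\|B\|_\square/4.\tag{7}$$
Let $\Sigma_k$ be the covariance of $\mu_k$. Fix a unit vector $e$ and put $t=\sigma^2/2$. Couple $Y_k$ to a sign $\xi_k$ by
$$\mathbb E[\xi_k\mid Y_k]=t\langle\Sigma_k^{-1}e,\ Y_k-\mathbb EY_k\rangle\in[-1,1].$$
Then $\xi_k$ is a fair sign and $\mathbb E[Y_k\mid\xi_k]=\mathbb EY_k+t\xi_ke$.

Given $s\in\{\pm1\}^K$, let $\xi=\pm s$ with equal probability, and draw the $Y_k$ independently from their conditional laws given $\xi_k$. The resulting objective value is $t^2s^\top Bs$ plus a constant independent of $s$. Now use (3). ∎

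### B.2 Lower bound

For a symmetric zero-diagonal matrix $M$, write
$$\mathcal E_M(z)=\tfrac12\sum_{k,l}M_{kl}|z_k-z_l|^2.$$
Say that $M$ *dominates weight* $\kappa>0$ if $\mathcal E_M\ge\mathcal E_G$ on $\mathbb R^K$ for some symmetric zero-diagonal $G$ with nonnegative entries summing to $\kappa$. The inequality then also holds for vector-valued $z_k$. Taking traces shows that $\kappa\le\mathbf 1^\top M\mathbf 1\le\|M\|_\square$.

**Proposition B.2.** *Suppose the off-diagonal part $M$ of $A$ dominates weight $\kappa$. Then*
$$R_{d,d}(A,m)\gtrsim\frac{\kappa^2}{\|M\|_\square}\cdot\frac{m^{-\alpha}}{\log(n\|M\|_\square/\kappa)}.$$

*Proof. Step 1: comparison with Wasserstein distances.* Let $F(\mu)$ be the minimum of $\mathbb E\,\mathcal E_M(Y)$ over couplings of $\mu$. Then
$$\max I(\mu;A)=\sum_k\big(a_{kk}+(M\mathbf 1)_k\big)\int|y|^2d\mu_k-F(\mu).\tag{8}$$
Take $\lambda$ from Lemma A.1 applied to $M$, and put $\beta_k=|(M\mathbf 1)_k|+\lambda_k$. Then $\mathcal E_M(z)\le\sum_k\beta_k|z_k|^2$ and $\sum_k\beta_k\le3\|M\|_\square$. For any law $\nu$,
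$$\tfrac12\sum_{k,l}G_{kl}W_2^2(\mu_k,\mu_l)\ \le\ F(\mu)\ \le\ \sum_k\beta_kW_2^2(\mu_k,\nu).\tag{9}$$
The first inequality is domination. For the second, couple each $Y_k$ optimally to a common $Z\sim\nu$, and note that subtracting $Z$ from every coordinate leaves $\mathcal E_M$ unchanged.

*Step 2: a family of marginals.* We choose $N$ pairs of points $y_i^\pm\in\mathbb B$ and a number $h>0$ such that:

- all $2N$ points are at mutual distance at least $h$;
- $|y_i^+|=|y_i^-|$;
- $|y_i^+-y_i^-|^2\le C_0h^2$, where $C_0\ge1$ depends only on $d$.

For $d\le4$, take $N=1$, $y_1^\pm=\pm e_1$ and $h=1$. For $d\ge5$, take $N=m$ and $h\asymp m^{-1/d}$. To construct these points, map a grid through the bi-Lipschitz map $(t,x)\mapsto(\sqrt{t^2-|x|^2},x)$, defined for $t\in[1/2,1]$ and $x\in\mathbb R^{d-1}$ with $|x|\le1/4$. Pair neighboring grid points that have the same $t$.

Put $\varepsilon=\sqrt{N/m}$ and $\theta=\varepsilon h^2/2\asymp m^{-\alpha}$. For $u\in[-1,1]^N$, let $\nu_u$ give mass $(1\pm\varepsilon u_i)/(2N)$ to $y_i^\pm$. The total variation distance between $\nu_u$ and $\nu_{u'}$ is $\varepsilon\|u-u'\|_1/(2N)$, and this mass can be moved within pairs. Thus
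$$\theta\,\frac{\|u-u'\|_1}N\le W_2^2(\nu_u,\nu_{u'})\le C_0\,\theta\,\frac{\|u-u'\|_1}N.\tag{10}$$
All $\nu_u$ have the same second moment. By (8), estimating the upper endpoint on this family is equivalent to estimating $F$.

*Step 3: separation.* Under prior $j\in\{0,1\}$, let $\mu_k=\nu_{u^{(k)}}$, with all $KN$ coordinates drawn independently from the law $\pi_j$ of Lemma A.4. Since $\pi_1$ is centered, independent $u,u'\sim\pi_1$ satisfy $\mathbb E|u-u'|\ge\mathbb E|u|\ge b/2$. Combining (9), with $\nu=\nu_0$, and (10) gives
$$\mathbb E_1F\ge\kappa\theta b/4,\qquad\mathbb E_0F\le21C_0\|M\|_\square\theta Lb^2,\qquad0\le F\le3C_0\|M\|_\square\theta.$$
Choose $b=\kappa/(168\,C_0L\|M\|_\square)$, which is at most $1/(4L)$. Then $\mathbb E_1F-\mathbb E_0F\ge\kappa\theta b/8$.

*Step 4: indistinguishability.* An observation consists of a uniform pair label and a sign. The law of the labels does not depend on the parameters. Given the labels, the signs in the $KN$ different arm–pair cells are independent under either prior.

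For a cell with $t$ observations, (6) applies with $v=\varepsilon^2=N/m$. Since $t\sim\mathrm{Bin}(m,1/N)$,
$$\mathbb E\binom tjv^j=\binom mjm^{-j}\le\frac1{j!}.$$
By Jensen's inequality and summation over cells, the two laws of the data are within total variation $KN2^{-L}\le n2^{-L}$.

Take $L=\lceil C_1\log(n\|M\|_\square/\kappa)\rceil$ with $C_1$ sufficiently large in terms of $d$. Then $3C_0\|M\|_\square\,n2^{-L}\le\kappa b/16$. By (5), the risk is at least $\kappa\theta b/32$. ∎

The next lemma reduces an arbitrary matrix to this situation. The symbol $\circ$ denotes the entrywise product.

**Lemma B.3.** *For every nonzero symmetric zero-diagonal $B$, there is a correlation matrix $\Theta$ such that one of $\pm B\circ\Theta$ dominates a weight*
$$\kappa\ge\frac{\|B\|_\square}{128\log(1+16K^2)}.$$

*Proof.* By (3), after replacing $B$ by $-B$ if needed, some sign vector $s$ has $s^\top Bs\ge\|B\|_\square/2$. Take $\lambda$ from Lemma A.1, and set
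$$\tau=\frac1{16K},\qquad\eta=\frac1{8\log(1+16K^2)},\qquad q_k(\Theta)=\sum_{l\ne k}|\Theta_{kl}|.$$
Let $\Theta$ maximize
$$J(\Theta)=\sum_{k,l}b_{kl}\Theta_{kl}-\eta\sum_k\lambda_k\log\big(1+q_k(\Theta)/\tau\big)$$
over the compact set of correlation matrices. The penalty always lies in $[0,\|B\|_\square/4]$. Comparison with $ss^\top$ therefore gives
$$\sum_{k,l}b_{kl}\Theta_{kl}\ge\|B\|_\square/4.\tag{11}$$

Fix $z\in\mathbb R^K$. For $t\ge0$, the matrix with entries $\Theta_{kl}e^{-t(z_k-z_l)^2}$ is again a correlation matrix, by the Schur product theorem. The derivative of $J$ along this path at $t=0$ is at most zero. That is,
$$\sum_{k,l}b_{kl}\Theta_{kl}(z_k-z_l)^2\ \ge\ \eta\sum_{k\ne l}\frac{\lambda_k|\Theta_{kl}|}{\tau+q_k}(z_k-z_l)^2.$$
Symmetrizing the coefficients on the right shows that $B\circ\Theta$ dominates weight
$$\kappa=\eta\sum_k\frac{\lambda_kq_k}{\tau+q_k}\ge\frac\eta2\sum_{k\in S}\lambda_k,\qquad S=\{k:q_k\ge\tau\}.$$

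It remains to bound this sum from below. By (2), the terms of (11) with $k,l\in S$ total at most $\sum_{k\in S}\lambda_k$. Since $|b_{kl}|\le\|B\|_\square$, the other terms total at most $2K\tau\|B\|_\square=\|B\|_\square/8$. Hence $\sum_{k\in S}\lambda_k\ge\|B\|_\square/8$, and $\kappa\ge\eta\|B\|_\square/16$. ∎

**Proof of Theorem 3.3.** The risk is unchanged under $A\mapsto-A$ and is nondecreasing in $D$. We bound it below by each of the two terms separately.

*The diagonal term.* Assume $\mathbf a\ne0$ and, changing the sign of $A$ if needed, that $|\mathbf a_+|\ge|\mathbf a|/\sqrt2$. Consider the marginals
$$(1-p_k)\delta_0+\tfrac{p_k}2(\delta_{e_1}+\delta_{-e_1}).$$
Let $\mu$ have $p_k=1/2$, and let $\mu'$ have $p_k=1/2+(a_{kk})_+/(4\sqrt m\,|\mathbf a_+|)$.

Splitting part of the atom at zero symmetrically shows that $w(\mu_k,\mu_k')=0$. Lemma B.1 then gives $I(\mu;B)\subseteq I(\mu';B)$. By (1), the upper endpoints for $A$ differ by at least $|\mathbf a_+|/(4\sqrt m)$. The Kullback–Leibler divergence between the laws of the data is at most $1/4$, so their total variation distance is below $1/2$. Now (5) gives $R_{d,d}(A,m)\gtrsim|\mathbf a|m^{-1/2}$.

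For the cut-norm term, assume $B\ne0$.

*Part (ii).* Changing the signs of outcomes, and possibly of $A$, we may assume that $B$ has nonnegative entries. It then dominates weight $\|B\|_\square$, with $G=B$. Apply Proposition B.2.

*Part (i).* Take $\Theta$ from Lemma B.3, and write $\Theta_{kl}=\langle v_k,v_l\rangle$ with unit vectors $v_k\in\mathbb R^K$. By (2), $\|B\circ\Theta\|_\square\le2\|B\|_\square$. Proposition B.2 gives
$$R_{d,d}(A\circ\Theta,m)\gtrsim\|B\|_\square\,m^{-\alpha}/\log^3n.\tag{12}$$
Embed arm $k$ isometrically in $\mathbb R^{dK}$ by $y\mapsto v_k\otimes y$. The objective with matrix $A$ for the embedded outcomes equals the objective with matrix $A\circ\Theta$ for the original ones. Hence $R_{d,D}(A,m)\ge R_{d,d}(A\circ\Theta,m)$ whenever $D\ge dK$.

*Part (iii).* For $u\in[-1,1]^K$, let $s$ have independent sign coordinates with mean $u$. Since $B$ has zero diagonal, $B\circ uu^\top=\mathbb E[B\circ ss^\top]$. Thus $\Psi(B\circ uu^\top)\le\Psi(B)$.

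The symmetric part of $xy^\top$ is $uu^\top-vv^\top$, where $u=(x+y)/2$ and $v=(x-y)/2$. By (G2), it follows that $\Psi(B\circ\Theta)\le4\Psi(B)$. Combine this with (12) for $A=B$. ∎

### B.3 Simultaneous estimation

**Proof of Theorem 3.4.** Let $\bar w_k$ be the variable of Lemma A.3(i) for arm $k$. The weights $\lambda$ of Lemma A.1 satisfy (2) for every $B_S$. Applying Lemma B.1 in both directions gives, for every $A$,
$$\max_Sd_H\big(I(\hat\mu;A_S),I(\mu;A_S)\big)\le2\Big(2\|B\|_\square\sum_k\lambda_k\bar w_k^2\Big)^{1/2}+\sum_k|a_{kk}|\,\bar w_k.$$
With probability at least $1-\delta$, all $\bar w_k$ are at most $\sqrt{128\log(3K/\delta)/m}$. This proves (i). Taking expectations instead proves the upper bound in (ii).

For the lower bound, let $Z$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. Let $\mu^\theta_k$ be the law of $\theta_kZ$, with $\theta$ uniform on $\{1-\varepsilon,1\}^K$. The square root of the density is Lipschitz on $\mathbb R$, so the two possible marginals are at Hellinger distance $O(\varepsilon)$. Take $\varepsilon=c/\sqrt m$ with $c$ small enough that their $m$-fold product densities $f_0,f_1$ are within total variation $1/2$.

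Draw $\theta'$ from the posterior, independently of $\theta$ given the data. The set $S_*=\{k:\theta_k>\theta_k'\}$ contains each arm independently, with probability
$$p=\tfrac12\int\frac{f_0f_1}{f_0+f_1}\ge\tfrac14\int\min(f_0,f_1)\ge\tfrac18.$$
For $S\subseteq S_*$, the intervals under $\theta$ and $\theta'$ are $I_S:=I(\mu^{\mathbf 1};A_S)$ and $(1-\varepsilon)^2I_S$. Both parameters have the same joint law with the data. By the triangle inequality, twice the Bayes risk is at least
$$\varepsilon\,\mathbb E\max_{S\subseteq S_*}\ \max_{t\in I_S}|t|.$$

Taking $S=S_*$ and using (7), this is $\gtrsim\varepsilon\,\mathbb E\|B_{S_*}\|_\square\ge\varepsilon p^2\|B\|_\square$. Taking instead $S=S_*\cap\{k:\pm a_{kk}>0\}$ and the independent coupling, it is $\gtrsim\varepsilon p\|\mathbf a\|_1$. ∎

### B.4 Trilinear objectives

**Proof of Theorem 3.5.** *(i)* Use the construction in Lemma B.1. Multilinearity and conditional independence give $\mathbb E\,\ell(Y')=\mathbb E\,\ell(T)$. Changing one group at a time gives $|\ell(Y)-\ell(T)|\le3\max_k|Y_k-T_k|$. Applying this in both directions, the loss is at most $3(\sum_k\bar w_k^2)^{1/2}$, whose mean is $O(\sqrt{K/m})$. The loss is also at most $2$.

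*(ii)* Let $q\ge2$ be the largest power of two with $4q\le K$. Let $H_1,\dots,H_q$ be the rows of a $q\times q$ Hadamard matrix. Label $4q$ of the outcomes as $x,y,z,z'\in[-1,1]^q$, with $(z,z')$ forming the third group. Define
$$\ell=\frac12\sum_{i=1}^q\hat x_i\,\hat y_i\,(z_i+z_i'),\qquad\hat x_i=\langle H_i,x\rangle/q,\quad\hat y_i=\langle H_i,y\rangle/q.$$
Parseval's identity gives $\sum_i|\hat x_i\hat y_i|\le1$, so $|\ell|\le1$.

Give every coordinate of $x$ and $y$ the law of a fair sign. With $\varepsilon=\min(1,\sqrt{(q-1)/m})$ and $u\in[-1,1]^q$, let
$$z_i'\sim\mathrm{Ber}(1/q),\qquad z_i\sim\mathrm{Ber}\big((1+\varepsilon u_i)/q\big).$$
We claim that the upper endpoint is
$$1-\frac\varepsilon{2q}\sum_i(u_i)_-.\tag{13}$$

Indeed, $2\ell\le\max_i(z_i+z_i')\le1+\sum_iz_iz_i'$, and $\mathbb Ez_iz_i'\le(1-\varepsilon(u_i)_-)/q$. To attain equality, draw $J$ uniformly from $[q]$ and set $x=y=\pm H_J$ with an independent fair sign. Put $z_i'=\mathbf 1\{J=i\}$, and couple each $z_i$ maximally with $z_i'$. Then $\hat x_i\hat y_i=z_i'$, so $2\ell=1+\sum_iz_iz_i'$. This proves (13).

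Now draw the $u_i$ independently from $\pi_0$ or from $\pi_1$, with $b=1/(28L)$. By symmetry of these laws, the prior means of (13) differ by at least
$$\frac\varepsilon4\Big(\frac b2-7Lb^2\Big)=\frac{\varepsilon b}{16}.$$
The range of (13) has length $\varepsilon/2$.

Relative to $u_i=0$, one observation of $z_i$ has likelihood ratio $1+u_i\zeta$, where $\zeta=\varepsilon(qz_i-1)/(q-1)$. This variable lies in $[-1,1]$, is centered, and has variance $\varepsilon^2/(q-1)\le1/m$. By (6), the two laws of the data are within total variation $q2^{-L}$.

Take $L=\lceil C\log K\rceil$ with $C$ large enough that $q2^{-L}\le b/16$. By (5), the risk is at least $\varepsilon b/64\ge c\min(1,\sqrt{K/m})/\log K$. ∎
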